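# A NECESSARY AND SUFFICIENT CONDITION FOR ASYMPTOTIC CONSISTENCY OF FIXED-WIDTH SEQUENTIAL CONFIDENCE INTERVALS IN RECURSIVE KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

## Summary

Isogai (1986) proved that a sequential confidence interval of width $2d$ for a regression function at a point is asymptotically consistent as $d\to0$. His hypotheses include a fourth moment and the asymptotic equivalence of the stopping time to a constant. For his procedure, and for its extension to a class of stochastic approximation gains, we determine exactly when consistency holds. Under fourth-moment, bias and regularity conditions, the interval is consistent at every level if and only if the conditional skewness vanishes or the effective sample size satisfies an explicit growth condition. For regularly growing effective sample sizes we find the limit law at the threshold, and we show that below it skewness drives the coverage probability to zero.

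*Key words and phrases:* Recursive kernel regression, fixed-width interval, stopping rule, skewness, Ornstein–Uhlenbeck process.

## 1. Introduction

Consider independent copies $(X_n,Y_n)$ of a random vector $(X,Y)$ in $R^p\times R$, and let $m(x)=\mathrm E[Y|X=x]$. Ahmad and Lin [1] estimated $m(x)$ by a recursive kernel method, and Samanta [14] studied their estimator at random sample sizes. Isogai [10] took recursive estimators $m_n(x)$ with gains $a_n=a/n$ and bandwidths $h_n$, and stopped them at a time $N=N(d)$ modelled on the rule of Chow and Robbins [5]. His main result, Theorem 3.2 of [10], is

$$\mathrm P\{|m_N(x)-m(x)|\le d\}\to\alpha\qquad\text{as }d\to0. \tag{1.1}$$

Besides $\mathrm EY^4<\infty$ and conditions on smoothness and bandwidths, it assumes that $N/n(d)\to1$ in probability, where $n(d)$ is the ideal fixed sample size. He verified this assumption when $h_n$ is a power of $n$.

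Related sufficient conditions were given for densities by Carroll [4] and Isogai [11], and a two-stage regression procedure was studied in [7]. Glynn and Whitt [9] derived the validity of general stopping rules from a functional central limit theorem and strongly consistent variance estimation. Blanchet, Glynn and Yang [3] treated infinite variance and long memory, where the normalized stopping time stays random and fixed-sample quantiles can fail. Kernel estimators with general gains were studied at fixed sample sizes by Mokkadem, Pelletier and Slaoui [13] and Slaoui [15]. To our knowledge no necessary and sufficient condition for (1.1) has been given.

Let $k_n=h_n^p/a_n$ be the effective sample size, and let $k(t)$ be its value on the clock $t_n\approx a_1+\cdots+a_n$. Under the regularity, fourth-moment and bias conditions of Section 2, we prove in Theorem 3.2 that (1.1) holds for every $\alpha$ if and only if either $\mathrm E[(Y-m(x))^3|X=x]=0$ or

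$$\sqrt{k(t+u)}-\sqrt{k(t)}\to\infty\quad\text{as }t\to\infty,\text{ for every }u>0. \tag{1.2}$$

For smooth skewed models this has two consequences.

* With Isogai's gains and $h_n^p=(\log n)^\theta/n$, the coverage tends to $\alpha$ for $\theta>2$ and to $0$ for $1<\theta<2$. His hypothesis on $N$ therefore cannot be deleted.
* With $p=1$, $h_n=n^{-1/5}$ and $a_n=n^{-\theta}$, the coverage tends to $\alpha$ for $11/15<\theta<1$ and to $0$ for $3/5<\theta<11/15$. In both ranges $N/n(d)\to1$ in probability.

Theorem 3.3 gives the limit law at these thresholds. Theorem 3.1 contains Isogai's theorem, needs only second moments, and adds convergence of moments of $N$ in the polynomial case with his gains.

The consistency part of Theorem 3.1 follows the classical route of Anscombe [2] and of [9]. That route is closed when (1.2) fails, because the estimator forgets its past while the rule waits to stop. We use instead a Gaussian coupling over a long time range. The Ornstein–Uhlenbeck limit on the clock $t_n$ is standard in stochastic approximation [12], and comparing extremes of sums with those of this process goes back to Darling and Erdős [6].

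Section 2 contains the conditions and auxiliary results. The stopping rule and the theorems are in Section 3.

## 2. Preliminaries and auxiliary lemmas

Fix $x\in R^p$. Suppose that $X$ has a density $f$, fix a version of the conditional law of $Y$, and put $\psi_l(u)=f(u)\mathrm E[Y^l|X=u]$ and $v(u)=\mathrm{Var}[Y|X=u]$. A function written without argument is evaluated at $x$. The letters $C,c$ denote positive constants which may change from line to line. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

The kernel $K$ is a bounded probability density with $\|u\|^pK(u)\to0$ as $\|u\|\to\infty$. Put $K_n=K((x-X_n)/h_n)$. Starting from a constant $f_0>0$ and $q_0=g_0=0$, define

$$(f_n,q_n,g_n)=(1-a_n)(f_{n-1},q_{n-1},g_{n-1})+a_nh_n^{-p}K_n\,(1,Y_n,Y_n^2),$$

$$m_n=q_n/f_n,\qquad v_n=g_n/f_n-m_n^2,$$

where a ratio with zero denominator is read as zero. Let

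$$k_n=h_n^p/a_n,\qquad t_n=-\sum_{j=2}^n\log(1-a_j),\qquad \beta_{jn}=e^{t_j-t_n}.$$

For any sequence $(z_n)$ we write $z(t)=z_n$ when $t_n\le t<t_{n+1}$. **The next three conditions are assumed throughout.**

(A1) $0<a_1\le1$, $0<a_n<1$ for $n\ge2$, $\sup_n(a_{n+1}^{-1}-a_n^{-1})<\infty$, $h_n\downarrow0$ and $k_n\uparrow\infty$.

(A2) For some $\kappa\in[0,2)$ and every $u>0$, $k(t+u)/k(t)\to e^{\kappa u}$ as $t\to\infty$.

(A3) $\sum_n a_n/k_n<\infty$.

By (A1), $t_n\to\infty$, $a_n=o(1/k_n)$ and $k_{n+1}-k_n\le Ch_n^p\to0$. Thus (A3) says that $\int_0^\infty dt/k(t)<\infty$. It is automatic if $\kappa>0$, and by monotonicity it implies $t=o(k(t))$.

The following conditions are imposed only where stated, the first with $r=2$ or $r=4$.

(M$_r$) $\mathrm E|Y|^r<\infty$, the functions $\psi_0,\dots,\psi_r$ are continuous at $x$, $f>0$, $v>0$, and
$$\lim_{L\to\infty}\limsup_{u\to x}f(u)\,\mathrm E[|Y|^r1_{\{|Y|>L\}}|X=u]=0.$$

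(B1) $k_n^{1/2}\,\mathrm E[q_n-mf_n]\to0$.

(B2) For some $\gamma>0$,
$$h_n^{-p}\mathrm E[K_nY_n^l]=\psi_l+O(k_n^{-1/2-\gamma})\quad(0\le l\le2),$$
$$h_n^{-p}\mathrm E[K_n^2Y_n^l]=\psi_l\int K^2+O(k_n^{-\gamma})\quad(0\le l\le3).$$

By Taylor's formula, (B2) holds if $k_n^{1+\varepsilon}h_n^4\to0$ for some $\varepsilon>0$ and

(S) $\int uK(u)du=0$, $\int\|u\|^2K(u)du<\infty$, and $\psi_0,\dots,\psi_3$ have bounded continuous second partial derivatives.

*Remark 2.1.* The hypotheses of Theorem 3.2 of [10] imply (A1)–(A3), (M$_2$) and (B1). There $a_n=a/n$, so $t_n=a\log n+\text{const}+O(1/n)$, and (A1) and (A3) follow from his (H1) and (H4).

Put $w_j=j^{2a-1}/k_j$ and $W_n=\sum_{j\le n}w_j$. His (H2) requires $W_n/(nw_n)\to\beta>0$. Hence $W_n$ is regularly varying with index $1/\beta$, and $k_n\sim\beta n^{2a}/W_n$. This gives (A2) with $\kappa=2-1/(a\beta)$.

Local boundedness of $\psi_4$ gives the uniform integrability in (M$_2$). Finally, his smoothness assumptions give $\mathrm E[q_n-mf_n]=O(n^{-a}+n^{-a}\sum_{j\le n}j^{a-1}h_j^2)$, which is $o(k_n^{-1/2})$ by (H2).

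We first recall three known results.

**LEMMA 2.1** (see [10], Lemma 2.1). *If $\theta$ is integrable and continuous at $x$, and $r\ge1$, then $h^{-p}\int K^r((x-u)/h)\theta(u)du\to\theta(x)\int K^r$ as $h\to0$.*

**LEMMA 2.2.** *Let $V_1,\dots,V_n$ be independent and centered, with partial sums $M_i$ and $\sum\mathrm EV_j^2\le\sigma^2$. Let $y>0$.*

(i) (Bernstein) *If $V_j\le b$, then $\mathrm Ee^{zV_j}\le\exp(z^2\mathrm EV_j^2)$ for $0\le z\le1/b$, and*
$$\mathrm P\{\max_iM_i\ge y\}\le\exp\{-\min(y^2/(4\sigma^2),\,y/(2b))\}.$$

(ii) (Fuk and Nagaev [8], in maximal form) *With absolute constants,*
$$\mathrm P\{\max_i|M_i|\ge y\}\le Cy^{-4}\sum\mathrm EV_j^4+C\exp(-cy^2/\sigma^2).$$

**LEMMA 2.3** (Zaitsev [16], combined with Strassen's coupling theorem). *Let $M$ be a sum of independent centered vectors in $R^2$, each of norm at most $b$. From $M$ and an independent uniform variable one can construct a centered Gaussian vector $G$ with the covariance of $M$ such that, for a given $y>0$,*
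$$\mathrm P\{\|M-G\|>y\}\le C\exp(-cy/b).$$
*The constants are absolute.*

Put $R_j=(Y_j-m)/\sqrt v$, $R_0=-m/\sqrt v$ and $B=\int K^2/(2-\kappa)$. For a function $\varphi$ let

$$S_n[\varphi]=(1-a_1)e^{-t_n}f_0\,\varphi(R_0)+\sum_{j=1}^n\beta_{jn}k_j^{-1}K_j\,\varphi(R_j),\qquad S_n^\circ=S_n-\mathrm ES_n.$$

We write $S_n[R^l]$ when $\varphi(y)=y^l$. Then

$$f_n=S_n[1],\qquad m_n-m=\frac{\sqrt v\,S_n[R]}{f_n},\qquad \frac{v_n}{v}=\frac{S_n[R^2]}{f_n}-\Big(\frac{S_n[R]}{f_n}\Big)^2 \tag{2.1}$$

whenever $f_n>0$. The sequence $e^{t_n}S_n^\circ[\varphi]$ has independent increments. Maximal inequalities therefore apply to $S^\circ(t)$ on each $t$-interval of bounded length, at the cost of a constant factor. We use this without further comment.

**LEMMA 2.4.** (i) *If $r'\ge0$ and $r>r'\kappa$, then $\sum_{j\le n}a_j\beta_{jn}^rk_j^{-r'}\sim k_n^{-r'}/(r-r'\kappa)$. Also $\max_{j\le n}k_n^{1/2}\beta_{jn}/k_j\to0$.*

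(ii) *Under* (M$_2$), *$\mathrm{Var}\,S_n[R]\sim Bf/k_n$ and $v_n\to v$ in probability. Almost surely $f_n\to f$ and $\liminf v_n\ge v$. Moreover,*
$$\mathrm P\{f_n<f/2\ \text{ or }\ v_n<v/2\}\le C\exp(-ck_n^{1/2}).$$

PROOF. Monotonicity and (A2) give, for every $\varepsilon>0$,

$$k(t)/k(t')\le C_\varepsilon e^{(\kappa+\varepsilon)(t-t')}\qquad(0\le t'\le t). \tag{2.2}$$

Since $t_j-t_{j-1}\sim a_j$, the sum in (i) multiplied by $k_n^{r'}$ is asymptotic to $\int_0^{t_n}e^{-ru}\{k(t_n)/k(t_n-u)\}^{r'}du$. Dominated convergence gives its limit (compare [13], Lemma 2). By (2.2) we also have $k_n^{1/2}\beta_{jn}/k_j\le Ce^{-c(t_n-t_j)}k_j^{-1/2}$, which proves (i).

By Lemma 2.1, the complement of any neighbourhood of $x$ contributes negligibly to kernel integrals. Hence (M$_r$) implies

$$\sup_jh_j^{-p}\mathrm E[K_j(1+|R_j|^r)]<\infty,\qquad \lim_{L\to\infty}\sup_jh_j^{-p}\mathrm E[K_j|R_j|^r;\,|R_j|>L]=0. \tag{2.3}$$

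Lemma 2.1 and (i) give the variance formula. They also show that $\mathrm ES_n[R^l]$ tends to $f,0,f$ for $l=0,1,2$.

For bounded $\varphi$, Kolmogorov's inequality gives
$$\mathrm P\Big\{\sup_{i\le t\le i+1}|S^\circ[\varphi](t)|>\varepsilon\Big\}\le \frac{C}{\varepsilon^2k(i)}.$$
Thus $S_n^\circ[\varphi]\to0$ almost surely by (A3). In addition, Lemma 2.2(i) and part (i) give $\mathrm P\{|S_n^\circ[\varphi]|>\varepsilon\}\le C\exp(-ck_n^{1/2})$.

Apply these facts to $1$, $\varphi_L$ and $\varphi_L^2$, where $\varphi_L(y)=\max(-L,\min(y,L))$. A 1-Lipschitz map does not increase a variance, so (2.1) yields
$$v_n/v\ge S_n[\varphi_L^2]/f_n-(S_n[\varphi_L]/f_n)^2.$$
By (2.3), $\sup_n\mathrm E|S_n[R^l]-S_n[\varphi_L^l]|\to0$ as $L\to\infty$ for $l=1,2$. The remaining assertions follow on taking $L$ large. ∎

By (i) and (2.2), condition (B2) implies (B1): decrease $\gamma$ until $(1/2+\gamma)\kappa<1$.

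Let $\xi^\infty$ denote the stationary Ornstein–Uhlenbeck process on $R$, with mean zero and covariance $e^{-|t-t'|}$. Its law is invariant under time reversal.

**LEMMA 2.5.** *For every integer $j\ge1$ and every $C\ge0$, as $w\to\infty$,*
$$\mathrm P\{\xi^\infty(t)>w+Ct\ \text{ for some }t=iw^{-3/2},\ 0\le i<j\}\sim j\,\bar\Phi(w).$$

PROOF. Each of the $j$ events has probability asymptotic to $\bar\Phi(w)$, because $wt\to0$. Two of the variables have correlation $r\le\exp(-w^{-3/2})$. By considering their sum, both exceed $w$ with probability at most $\bar\Phi(w\sqrt{2/(1+r)})$. This is $o(\bar\Phi(w))$, since $w^2(1-r)\to\infty$. Now use Bonferroni's inequalities. ∎

## 3. Main results

For $0<\alpha<1$ let $D$ satisfy $2\Phi(D)-1=\alpha$. Define

$$N=N(d)=\inf\{n\ge1:\ d^2k_n/(D^2B)\ge v_n/f_n>0\}.$$

By Remark 2.1 this is exactly the rule of [10] when $a_n=a/n$. Put

$$\lambda=\frac{D^2Bv}{fd^2},\qquad \chi_n=\frac{v_n/f_n}{v/f},\qquad n(d)=\min\{n:k_n\ge\lambda\},\qquad T=t_N,\qquad T^*=t_{n(d)}.$$

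The stopping condition reads $k_n/\lambda\ge\chi_n>0$. The interval $[m_N-d,m_N+d]$ covers $m$ exactly when $|\Theta_d|\le D$, where

$$\Theta_d=D(m_N-m)/d=\{\lambda f/(Bv)\}^{1/2}(m_N-m).$$

Both $N$ and $\Theta_d$ depend on $(\alpha,d)$ only through $\lambda$. Unspecified limits are taken as $d\to0$, and "w.h.p." means with probability tending to one.

**LEMMA 3.1.** *Under* (M$_2$), *$N<\infty$ and $N\to\infty$ almost surely, and $k_N/\lambda\to1$ in probability.*

PROOF. By Lemma 2.4, $\chi_n\to1$ almost surely along a subsequence, so $N<\infty$. For each fixed $n$ the stopping condition fails when $\lambda$ is large, so $N\to\infty$. Hence $\liminf k_N/\lambda\ge\liminf\chi_n\ge1$ almost surely. At the first $n$ with $k_n\ge(1+\varepsilon)\lambda$, the stopping condition holds w.h.p., and $k_n=(1+\varepsilon)\lambda+o(1)$. ∎

**THEOREM 3.1.** *Assume* (M$_2$) *and* (B1).

(a) *If $T-T^*\to0$ in probability, then $\Theta_d\to N(0,1)$ in law, and* (1.1) *holds.*

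(b) *If $\kappa>0$, then $T-T^*\to0$ in probability, and $\mathrm Ee^{r(T-T^*)}\to1$ for $0<r<1+\kappa$.*

PROOF. (a) Lemma 2.4 and (2.3) verify Lindeberg's condition, so $(\lambda/(Bf))^{1/2}S^\circ_{n(d)}[R]\to N(0,1)$ in law. Consider the increment of $e^{t_n}S_n^\circ[R]$ over $[T^*-u,T^*+u]$. Its variance, divided by the variance at $T^*$, tends to $e^{(2-\kappa)u}-e^{-(2-\kappa)u}$, which vanishes as $u\to0$. Kolmogorov's inequality therefore allows $n(d)$ to be replaced by $N$. Now use (2.1), (B1), Lemma 3.1 and $f_N\to f$.

(b) The first assertion follows from (A2) and Lemma 3.1. For the second, fix $0<\varepsilon<\min(\kappa,1)$ and put
$$\pi_i=\mathrm P\{T>T^*+i\},\qquad \bar g_i=\mathrm E[g(T^*+i);\,T>T^*+i].$$
For small $d$ we have $k(T^*+i)\ge\lambda e^{(\kappa-\varepsilon)i}$ for all $i\ge0$. If $N>n$, $f_n\ge f/2$ and $v_n>0$, then $k_n/\lambda<\chi_n\le Cg_n$. Lemma 2.4 thus gives
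$$\pi_i\le Ce^{-(\kappa-\varepsilon)i}\,\bar g_i+C\exp(-ce^{(\kappa-\varepsilon)i/2}).$$
The observations after time $T^*+i$ are independent of $\{T>T^*+i\}$, so the recursion for $g_n$ gives
$$\bar g_{i+1}\le e^{-1+\varepsilon}\bar g_i+C\pi_i,\qquad \bar g_0\le C.$$
Since $\prod_i(1+Ce^{-(\kappa-\varepsilon)i})<\infty$, these inequalities yield $\bar g_i\le Ce^{-(1-\varepsilon)i}$. Therefore $\pi_i\le Ce^{-(1+\kappa-2\varepsilon)i}$, uniformly for small $d$. As $\varepsilon$ is arbitrary, $e^{r(T-T^*)}$ is uniformly integrable. ∎

*Remark 3.1.* When $a_n=a/n$, the condition $T-T^*\to0$ means $N/n(d)\to1$. So (a) contains Theorem 3.2 of [10]. For these gains (b) gives $\mathrm E(N/n(d))^r\to1$ for $0<r<a(1+\kappa)$. In particular $\mathrm EN/n(d)\to1$ if $a=1$ and $\kappa>0$.

For the next two lemmas we assume **$\kappa=0$, (M$_4$) and (B2)**, and take $\gamma\le1/20$ without loss of generality. Let $\mu_l=\mathrm E[(Y-m)^l|X=x]/v^{l/2}$, and put

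$$s=(B\mu_4/f)^{1/2},\qquad \rho=-\mu_3/\sqrt{\mu_4},\qquad \Gamma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$

The Cauchy–Schwarz inequality gives $\mu_3^2\le\mu_4-1$, so $|\rho|<1$. Define

$$U_j=(U_{j1},U_{j2})=\Big(\frac{\lambda}{Bf}\Big)^{1/2}\frac{K_j}{k_j}\Big(\frac{2-R_j^2}{\sqrt{\mu_4}},\ R_j\Big),\qquad (\xi_n,\eta_n)=\sum_{j\le n}\beta_{jn}(U_j-\mathrm EU_j),$$

$$b_n=\frac{\lambda-k_n}{s\sqrt\lambda},\qquad \Delta_1=\lambda^{-\gamma},\qquad \delta=\lambda^{-\gamma}\log^2\lambda.$$

The boundary $b(t)$ is nonincreasing, and

$$b(t)=(2+o(1))\{\sqrt\lambda-\sqrt{k(t)}\}/s\qquad\text{when }k(t)\sim\lambda. \tag{3.1}$$

For $u\in\{t_j\}$ and $t_n\ge u$, write

$$(\xi_n,\eta_n)=e^{u-t_n}(\xi(u),\eta(u))+\Lambda_u(t_n). \tag{3.2}$$

The step process $\Lambda_u$ involves only the observations after time $u$.

We next fix a deterministic time range. By Lemma 3.1 there are $\varepsilon_d\to0$, with $\varepsilon_d\ge\lambda^{-1/4}$, such that $k_N>(1-\varepsilon_d)\lambda$ w.h.p. Let $t'$ be the last $t_n$ with $k_n\le(1-\varepsilon_d)\lambda$. Because $\kappa=0$, we can choose $t^-\in\{t_n\}$ with $t'-t^-\to\infty$ and $k(t^-)\sim\lambda$. Let $t^+$ be the first $t_n$ with $b_n\le-\log\lambda$, and put $\mathcal T=[t^-,t^++2]$. Then

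$$T-t^-\to\infty\text{ in probability},\qquad b(t^-)\ge\lambda^{1/4}/s,\qquad b(t^+)=-\log\lambda+o(1),\qquad t^+=o(\lambda). \tag{3.3}$$

The last relation comes from (A3). Uniformly for $t_j\in\mathcal T$, we have $k_j\sim\lambda$, $a_j=o(1/\lambda)$ and, by Lemma 2.1,

$$\mathrm{Cov}\,U_j=a_j(2\Gamma+o(1)),\qquad \|\mathrm EU_j\|=o(a_j^{1/2}). \tag{3.4}$$

**LEMMA 3.2.** (i) *$\Theta_d=\eta(T)+o_P(1)$, and the following hold w.h.p.:*

$$\xi(t)\le\log\lambda\ \text{ and }\ |\eta(t)|\le\log\lambda\ \text{ on }\mathcal T,\qquad t^-<T\le t^+,\qquad \xi(T)\ge b(T)-\delta, \tag{3.5}$$

$$T\le t\quad\text{for every }t\in[t^-,t^+]\text{ with }\xi(t)\ge b(t)+\delta. \tag{3.6}$$

(ii) *Let $u=u(d)\in[t^-,t^++1]$ be nonrandom. Then $(\xi,\eta)(u+\cdot)$ converges weakly on compact intervals to $(\xi^\infty,\ \rho\xi^\infty+\sqrt{1-\rho^2}\,\zeta^\infty)$, where $\zeta^\infty$ is an independent copy of $\xi^\infty$. If $u\in\{t_n\}$, then $\Delta_1^{-1/2}\Lambda_u(u+t\Delta_1)$, $0\le t\le1$, converges weakly to Brownian motion with covariance $2\Gamma$.*

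PROOF. Cover $\mathcal T$ by $o(\lambda)$ unit intervals. On each of them, by (2.3) and Lemma 2.4(i), the summands of $\sqrt\lambda S_n^\circ[1]$ and of $\eta_n$ have total variance $O(1)$ and total fourth moment $O(1/\lambda)$. The summands of $\xi_n$ have total variance $O(1)$, and by (2.2) they are bounded above by $C\lambda^{-1/2}$. Lemma 2.2 and a union bound show that w.h.p. $\sqrt\lambda|S^\circ[1]|$, $|\eta|$ and $\xi$ are at most $\log\lambda$ throughout $\mathcal T$.

By (B2) and Lemma 2.4(i), the means of $S_n[1]$, $S_n[R]$, $S_n[R^2]$ differ from $f,0,f$ by $O(\lambda^{-1/2-\gamma})$ on $\mathcal T$. On the event just described,
$$|f_n-f|+|S_n[R]|\le C\lambda^{-1/2}\log\lambda,\qquad |S_n[R^2]-f|\le C\lambda^{-1/2}(|\xi_n|+\log\lambda).$$
Expanding $\chi_n=fS_n[R^2]/f_n^2-fS_n[R]^2/f_n^3$, we obtain
$$\chi_n=1-s\lambda^{-1/2}(\xi_n+r_n),\qquad |r_n|\le C\lambda^{-\gamma}+C|\xi_n|\lambda^{-1/2}\log\lambda.$$

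By Lemma 2.4(ii), w.h.p. $\chi_n>0$ whenever $t_n\ge t^-$. The stopping condition on $\mathcal T$ is then $\xi_n+r_n\ge b_n$. Suppose that $t^-\le t_n\le t^+$, and that either this condition or $\xi_n\ge b_n+\delta$ holds. Then $|\xi_n|\le2\log\lambda$, and so $|r_n|\le\delta$. This proves (3.6). Since $\xi(t^+)=O_P(1)$, it follows that $T\le t^+$ w.h.p., and (3.5) follows as well. The formula for $\Theta_d$ comes from (2.1).

Part (ii) is the invariance principle for triangular arrays of independent vectors. For the first assertion apply it to $e^{t_n-u}(\xi_n,\eta_n)$, whose covariance at time $u+t$ tends to $e^{2t}\Gamma$. For the second apply it to $e^{t_n-u}\Lambda_u(t_n)$, using (3.4). Lindeberg's condition follows from (2.3) with $r=4$ and from $\lambda\Delta_1\to\infty$. ∎

The next lemma is the main step. It requires no tightness of $T-T^*$.

**LEMMA 3.3.** *On an enlarged probability space there are independent variables $V_d$ and $Z_d$, with $Z_d$ standard normal, such that*

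$$\Theta_d=V_d+\sqrt{1-\rho^2}\,Z_d+o_P(1). \tag{3.7}$$

*If $\mu_3=0$, then $V_d\to0$ in probability. If $\mu_3\ne0$, then*

$$\mathrm P\{b(T)\ge w,\ V_d/\rho<w'\}\to0\qquad\text{for all }0<w'<w. \tag{3.8}$$

PROOF. *Step 1: truncation.* For $t_j\in\mathcal T$ with $t_j>t^-$, put $A_j=\{K_jR_j^2>\lambda^{1/4}\}$ and $U_j^\sharp=U_j1_{A_j}$. Let $U_j^*=U_j$ on $A_j^c$. On $A_j$, let $U_j^*$ be an independent draw from the law of $U_j$ given $A_j^c$. Then $U_j^*$ has this conditional law and is independent of $(1_{A_j},U_j^\sharp)$. Also
$$U_j=U_j^*+U_j^\sharp-U_j^*1_{A_j},\qquad \|U_j^*\|\le C\lambda^{-1/4}.$$
From (2.3) we get, uniformly in $j$,

$$\mathrm P(A_j)\le C\lambda^{-1/2},\qquad \mathrm E(U_{j1}^\sharp)^2=o(a_j),\qquad \mathrm E(U_{j2}^\sharp)^2\le Ca_j\lambda^{-1/4}. \tag{3.9}$$

With (3.4) this gives $\mathrm{Cov}\,U_j^*=a_j(2\Gamma+o(1))$.

If $\mu_3=0$, the off-diagonal entry of this matrix is $O(a_j\lambda^{-\gamma})$. Indeed, (B2) then gives $\mathrm E[U_{j1}U_{j2}]=O(a_j\lambda^{-\gamma})$ and $\mathrm EU_{j2}=O(a_j^{1/2}\lambda^{-1/2})$. By (3.9) and Cauchy–Schwarz, the event $A_j$ contributes $O(a_j\lambda^{-1/8})$ and $O(a_j^{1/2}\lambda^{-1/8})$ to these two expectations.

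*Step 2: coupling.* Put $\Delta=\lambda^{-1/8}$. Choose points $t^-=u_0<u_1<\cdots$ in $\mathcal T\cap\{t_n\}$, reaching beyond $t^++1$, with spacings $\Delta(1+o(1))$. There are at most $\lambda^2$ of them. The $i$th *block sum* of a sequence $(z_j)$ is
$$\sum_{u_{i-1}<t_j\le u_i}e^{t_j-u_i}(z_j-\mathrm Ez_j).$$
For a sequence indexed by blocks, write $\hat z_i=\sum_{l=1}^ie^{u_l-u_i}z_l$.

Let $J_i$ be the block sum of $(U_{j1}^\sharp)$. Apply Lemma 2.3 to each block sum of $(U_j^*)$, with $y=\lambda^{-1/4}\log^2\lambda$ and independent auxiliary variables. This yields independent Gaussian vectors $(G_i,H_i)$ with covariances $\Delta(2\Gamma+o(1))$. They are independent of $(J_i)$ and of the observations up to time $u_0$. W.h.p. all the coupling errors are at most $y$, and their weighted sums are then at most $Cy/\Delta=o(\delta)$.

Two terms remain. The centered sums of $\beta_{jn}U_j^*1_{A_j}$ have variance $O(\lambda^{-1/2})$ and summands $O(\lambda^{-1/4})$. By Lemma 2.2(i), their norms are w.h.p. at most $y$ at all grid points. By (3.9) and Lemma 2.2(ii), the centered sums of $\beta_{jn}U_{j2}^\sharp$ exceed a fixed $\varepsilon$ in modulus somewhere in $\mathcal T$ with probability at most
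$$o(\lambda)\{\varepsilon^{-4}\lambda^{-1}+\exp(-c\varepsilon^2\lambda^{1/4})\}\to0.$$
Put $\tilde\xi_i=e^{u_0-u_i}\xi(u_0)+\hat G_i+\hat J_i$. We have shown that

$$\max_i|\xi(u_i)-\tilde\xi_i|=o_P(\delta),\qquad \max_i|\eta(u_i)-e^{u_0-u_i}\eta(u_0)-\hat H_i|=o_P(1). \tag{3.10}$$

*Step 3: replacing $T$ by a time determined by $\tilde\xi$.* Put $\bar b(t)=b(\min(t,t^+))$, and let
$$I=\min\{i\ge1:\ \tilde\xi_i\ge\bar b(u_{i+1})-2\delta\ \text{ or }\ u_i\ge t^+\}.$$
We claim that

$$u_I<T\le u_I+\Delta_1\ \text{ w.h.p.},\qquad (\xi,\eta)(T)-(\xi,\eta)(u_I)=o_P(1). \tag{3.11}$$

By Lemma 2.2(i), w.h.p. the first coordinate of $\Lambda_{u_i}$ is at most $\Delta^{1/2}\log\lambda=o(\delta)$ on $[u_i,u_{i+1}]$, simultaneously for all $i$. Take $i$ with $u_i<T\le u_{i+1}$; w.h.p. $i\ge1$. Relations (3.2) and (3.5) give first $|\xi(u_i)|\le2\log\lambda$, and then $\xi(u_i)\ge b(T)-\delta-o(\delta)$. Since $b(T)\ge\bar b(u_{i+1})$, (3.10) shows that $I\le i$. Thus w.h.p.
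$$u_I<T\le t^+,\qquad \xi(u_I)\ge\bar b(u_{I+1})-3\delta,\qquad |\xi(u_I)|\le2\log\lambda.$$

The event $\{I=i\}$ is independent of the observations after $u_i$. Lemma 3.2(ii) holds for every nonrandom choice of $u$, hence uniformly in $u$. Its Brownian limit therefore holds also for $\Lambda_{u_I}$.

Brownian motion almost surely takes positive values on $(0,1]$, while $\Delta=o(\Delta_1)$ and $\delta=o(\Delta_1^{1/2})$. So w.h.p. the first coordinate of $\Lambda_{u_I}(t_n)$ exceeds $5\delta$ for some $t_n\in[u_{I+1},u_I+\Delta_1]$. At this point (3.2) gives
$$\xi(t_n)\ge\xi(u_I)-2\Delta_1\log\lambda+5\delta\ge\bar b(t_n)+\delta.$$
Hence $T\le t_n$, by (3.6) if $t_n\le t^+$ and by (3.5) otherwise. This proves the first part of (3.11). The second follows from (3.2), since $\Lambda_{u_I}=O_P(\Delta_1^{1/2})$ uniformly on this window and $\Delta_1\log\lambda\to0$.

*Step 4: the decomposition.* Write $H_i=\rho_iG_i+H_i'$, where $\rho_i=\mathrm{Cov}(G_i,H_i)/\mathrm{Var}\,G_i$. Then $\max_i|\rho_i-\rho|\to0$. The Gaussian sequence $(H_i')$ is independent of $(\xi(u_0),(G_i),(J_i))$, which determines $I$. Put
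$$V_d=\sum_{l\le I}e^{u_l-u_I}\rho_lG_l,\qquad Z_d=\hat H_I'/\sigma_I,\qquad\text{where }\ \sigma_i^2=\mathrm{Var}\,\hat H_i'.$$
Conditioning shows that $Z_d$ is standard normal and independent of $V_d$. By (3.3) and (3.11), $u_I-u_0\to\infty$ in probability. Hence $\sigma_I^2\to1-\rho^2$ and $e^{u_0-u_I}(\xi,\eta)(u_0)\to0$ in probability. Now (3.7) follows from Lemma 3.2(i), (3.10) and (3.11).

If $\mu_3=0$, Step 1 gives $\max_i|\rho_i|=O(\lambda^{-\gamma})$. Then $|V_d|$ is bounded by the largest modulus of at most $\lambda^2$ centered Gaussian variables, each of variance $O(\lambda^{-2\gamma})$. So $V_d\to0$ in probability.

*Step 5: proof of* (3.8). Let $\rho\ne0$ and put
$$Q_i=\sum_{l\le i}e^{u_l-u_i}\{J_l+(1-\rho_l/\rho)G_l\}.$$
By (3.10), (3.11) and (3.5),

$$V_d/\rho=\xi(T)-Q_I+o_P(1)\ge b(T)-Q_I+o_P(1). \tag{3.12}$$

Each $Q_i$ has small variance, but $I$ ranges over a long period, so we first localize $T$. For an integer $y$ with $1\le y\le2\log\lambda$, let $\tau_y\in(t^-,t^+]$ be the first time at which $b\le y$.

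Between two grid points at distance in $[1,2]$, the process $\tilde\xi$ is multiplied by a factor in $(0,1)$ and receives an innovation independent of the past. This innovation is a centered Gaussian variable of variance at least $c$, plus an independent centered variable of variance $o(1)$. It therefore exceeds $2y+1$ with probability at least $e^{-C_0y^2}$, for some constant $C_0\ge1$.

Put $L_y=\lceil e^{2C_0y^2}\rceil$. If $\tau_y+2L_y+1\le t^+$, select $L_y+1$ grid points in $[\tau_y,\tau_y+2L_y+1]$ with successive distances in $[1,2]$. Let $E_y$ be the event that $\tilde\xi<y+1$ at all of them. If $\tau_y+2L_y+1>t^+$, let $E_y$ be empty.

Since $\mathrm E\tilde\xi_i^2\le C$, the probability that $\tilde\xi<-y$ at more than half of the first $L_y$ points is at most $C/y^2$. At each point where $\tilde\xi\ge-y$, the next selected value is at least $y+1$ with conditional probability at least $e^{-C_0y^2}$. Consequently
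$$\mathrm P(E_y)\le C/y^2+(1-e^{-C_0y^2})^{L_y/2}\le C/y^2.$$
Fix an integer $y_0$. By (3.5), (3.6) and (3.10), outside an event of probability $C/y_0+o(1)$,

$$T\le\tau_y+2L_y+1\qquad\text{for all integers }y_0\le y\le2\log\lambda. \tag{3.13}$$

The summands of $Q_i$ are independent, and their total variance is $o(1)$ uniformly in $i$. Each is either Gaussian or bounded above by $C\lambda^{-1/2}$. The moment generating function bound in Lemma 2.2(i) and Doob's inequality give, on every unit time interval,
$$\mathrm P\{\max Q_i\ge\varepsilon y\}\le\exp(-z\varepsilon y/3+\varepsilon_d'z^2)\qquad(0\le z\le c\sqrt\lambda),$$
where $\varepsilon_d'\to0$ does not depend on the interval. Take $z=C_1y$. The probability that $Q_i\ge\varepsilon y$ for some $y\le2\log\lambda$ and some $u_i\in[\tau_y-1,\tau_y+2L_y+1]$ is at most
$$C\sum_{y\ge1}\exp\{(2C_0-C_1\varepsilon/3+\varepsilon_d'C_1^2)y^2\}.$$
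Letting $d\to0$ and then $C_1\to\infty$ shows that this probability tends to zero for each $\varepsilon>0$.

Finally, suppose $b(T)\ge w$ and take $y=\max(y_0,\lceil b(T)\rceil)$. Then $T\ge\tau_y$, and $y\le2\log\lambda$ w.h.p. by (3.5). Outside an event of probability $C/y_0+o(1)$, relations (3.11) and (3.13) place $u_I$ in $[\tau_y-1,\tau_y+2L_y+1]$, and so $Q_I\le\varepsilon(y_0+1+b(T))$. Then (3.12) gives
$$V_d/\rho\ge(1-\varepsilon)w-\varepsilon(y_0+1)+o_P(1).$$
Choosing first $y_0$ large and then $\varepsilon$ small proves (3.8). ∎

The main theorem follows from this decomposition.

**THEOREM 3.2.** *Assume* (A1)–(A3), (M$_4$) *and* (B2), *with any $\kappa\in[0,2)$.*

(a) *$T-T^*\to0$ in probability if and only if* (1.2) *holds.*

(b) *Relation* (1.1) *holds for every $\alpha\in(0,1)$ if and only if* (1.2) *holds or $\mu_3=0$. In that case $\Theta_d\to N(0,1)$ in law.*

PROOF. If $\kappa>0$, then (1.2) holds and Theorem 3.1 gives both assertions. So let $\kappa=0$.

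(a) Fix $u>0$ and put $\ell_d=s^{-1}\inf_{t\ge t^-}\{\sqrt{k(t+u)}-\sqrt{k(t)}\}$. For small $d$ and $t^-\le t\le T^*-iu$, with $i\ge1$, we have $b(t)-\delta\ge i\ell_d-1$. By (3.5) and Kolmogorov's inequality on intervals of length $u$,

$$\mathrm P\{T\le T^*-i_0u\}\le o(1)+C\sum_{i\ge i_0}(i\ell_d-1)^{-2}\qquad\text{if }i_0\ell_d>1. \tag{3.14}$$

Under (1.2), $\ell_d\to\infty$, so $T>T^*-u$ w.h.p. Also $b(T^*+u)\to-\infty$, so (3.5) and (3.6) give $T\le T^*+u$ w.h.p.

If (1.2) fails, there are $u>0$ and $\vartheta_l\to\infty$ with

$$\sup_l\{\sqrt{k(\vartheta_l+u)}-\sqrt{k(\vartheta_l)}\}<\infty. \tag{3.15}$$

Choose $d_l$ so that $\lambda=k(\vartheta_l+u)+1$. Then $T^*>\vartheta_l+u$, and $b(\vartheta_l)$ is bounded by (3.1). Lemma 3.2 gives $\liminf_l\mathrm P\{T\le\vartheta_l\}>0$. Hence $T-T^*$ does not tend to zero in probability.

(b) If (1.2) holds, apply (a) and Theorem 3.1(a). If $\mu_3=0$, apply Lemma 3.3.

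Conversely, suppose that $\mu_3\ne0$ and that (1.1) holds for every $\alpha$. Since $\Theta_d$ depends only on $\lambda$, it follows that $|\Theta_d|\to|N(0,1)|$ in law. By (3.7),
$$e^{-(1-\rho^2)z^2/2}\,\mathrm E\cos(zV_d)=\mathrm E\cos(z\Theta_d)+o(1)\to e^{-z^2/2}\qquad(z\in R).$$
Lévy's continuity theorem, applied to $V_d$ multiplied by an independent random sign, gives $|V_d/\rho|\to|N(0,1)|$ in law. Letting $w'\uparrow w$ in (3.8), we find

$$\limsup_{d\to0}\mathrm P\{b(T)\ge w\}\le2\bar\Phi(w)\qquad\text{for every }w>0. \tag{3.16}$$

Suppose now that (1.2) fails, and take $u$ and $\vartheta_l$ as in (3.15). By Helly's theorem we may assume that $\sqrt{k(\vartheta_l+t)}-\sqrt{k(\vartheta_l)}$ converges at every $t\in[0,u]$ to a nondecreasing function $F(t)$. Let $u'\in(0,u)$ be a point where $F$ is differentiable. Then $F(u')-F(u'-t)\le Ct$ for $0\le t\le u'$.

Given $w>0$, choose $d_l$ so that $b(\vartheta_l+u')=w$. This is possible because $b(t)$ is continuous and increasing in $\lambda$, with range $R$, and it forces $\lambda\sim k(\vartheta_l)$. By (3.1),
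$$\lim_lb(\vartheta_l+u'-t)\le w+C_2t\qquad(0\le t\le u'),$$
where $C_2$ does not depend on $w$. The event $\{T\le\vartheta_l+u'\}$ implies $b(T)\ge w$. For large $w$, Lemma 3.2 therefore gives
$$\liminf_l\mathrm P\{b(T)\ge w\}\ge\mathrm P\{\xi^\infty(-t)>w+C_2t\ \text{ for some }t\in\{0,w^{-3/2},2w^{-3/2}\}\}.$$
By Lemma 2.5 the right side is asymptotic to $3\bar\Phi(w)$ as $w\to\infty$. This contradicts (3.16). ∎

When $\mu_3\neq0$ and (1.2) fails, Theorem 3.2 asserts inconsistency at some level. More can be said if $k$ grows regularly.

**THEOREM 3.3.** *Under the assumptions of Theorem* 3.2, *suppose that for some $\ell\in[0,\infty)$ and every $u>0$,*
$$\sqrt{k(t+u)}-\sqrt{k(t)}\to\ell u\qquad\text{as }t\to\infty.$$

(a) *If $\ell>0$, then*
$$\Theta_d\to\rho M+\sqrt{1-\rho^2}\,Z\quad\text{in law},\qquad M=\sup_{t\ge0}\{\xi^\infty(t)-2\ell t/s\},$$
*where $Z$ is standard normal and independent of $M$. If moreover $\mu_3\ne0$, the limiting coverage probability $\alpha_\ell$ satisfies $(1-\alpha_\ell)/(1-\alpha)\to\infty$ as $\alpha\to1$.*

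(b) *If $\ell=0$ and $\mu_3\ne0$, then $\Theta_d/\mu_3\to-\infty$ in probability. The coverage probability tends to zero for every $\alpha$.*

PROOF. The hypothesis forces $\kappa=0$.

(a) Put $c_0=2\ell/s$. By (3.1) and monotonicity, $b(T^*+t)\to-c_0t$ uniformly on compact intervals. By (3.14), $T-T^*$ is bounded below in probability. Let
$$\tau=\inf\{t\in R:\xi^\infty(t)+c_0t\ge0\}.$$
This time is finite almost surely, since $\xi^\infty(t)=o(|t|)$. By the strong Markov property, $\xi^\infty(t)+c_0t$ takes positive values immediately after $\tau$. Thus the passage time and the position at passage are almost surely continuous functionals at the limit process.

Apply Lemma 3.2 on $[T^*-L,T^*+L]$ and let $L\to\infty$. We obtain
$$\Theta_d\to\rho\xi^\infty(\tau)+\sqrt{1-\rho^2}\,\zeta^\infty(\tau)\quad\text{in law}.$$
Here $\zeta^\infty(\tau)$ is standard normal and independent of $\xi^\infty$. Also $\xi^\infty(\tau)=-c_0\tau$, and
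$$\{-c_0\tau\ge w\}=\Big\{\sup_{t\ge0}\big[\xi^\infty(-w/c_0-t)-c_0t\big]\ge w\Big\}.$$
By stationarity and reversibility, $\xi^\infty(\tau)$ has the law of $M$.

Now let $\rho\ne0$ and put $\rho'=\sqrt{1-\rho^2}<1$. By Lemma 2.5, for each $j$ there is $w_j$ such that $\mathrm P\{M>w\}\ge j\bar\Phi(w)$ for $w\ge w_j$. Conditioning on $Z$ gives
$$1-\alpha_\ell\ge\mathrm P\{|\rho|M+\rho'Z>D\}\ge j\big[\bar\Phi(D)-\bar\Phi((D-|\rho|w_j)/\rho')\big].$$
The last expression is asymptotic to $j\bar\Phi(D)$ as $D\to\infty$. Since $1-\alpha=2\bar\Phi(D)$ and $j$ is arbitrary, (a) follows.

(b) Fix $w>0$, and let $u=u(d)$ be the first time with $b(u)\le w+1$. Then $b(u-i)\to w+1$ for every fixed $i\ge0$. By Lemma 3.2, for each $j$,
$$\liminf\mathrm P\{b(T)\ge w\}\ge\liminf\mathrm P\{T\le u\}\ge\mathrm P\{\max_{0\le i\le j}\xi^\infty(-i)>w+1\}.$$
By ergodicity the right side tends to one as $j\to\infty$. So (3.8) gives $V_d/\rho\to\infty$ in probability. Since $\rho$ and $\mu_3$ have opposite signs, (3.7) proves (b). ∎

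**COROLLARY 3.1.** *Assume* (M$_4$) *and* (S), *let $0<a\le1$, and consider either of the following designs.*

(i) *$a_n=a/n$ and $h_n^p=(\log n)^\theta/n$ for $n\ge n_0=\lceil e^\theta\rceil$, with $h_n=h_{n_0}$ for $n<n_0$ and $\theta>1$. Put $\theta_0=2$ and $\ell=a^{-3/2}$.*

(ii) *$a_n=an^{-\theta}$ and $h_n^p=n^{-r}$, with $\theta<1$ and $\theta p/(p+4)<r<2\theta-1$. Put $\theta_0=(2+r)/3$ and $\ell=(1-\theta_0)a^{-3/2}$.*

*If $\mu_3=0$ or $\theta>\theta_0$, the coverage probability tends to $\alpha$. If $\theta=\theta_0$, it tends to $\mathrm P\{|\rho M+\sqrt{1-\rho^2}Z|\le D\}$, with $M$ as in Theorem* 3.3. *If $\mu_3\ne0$ and $\theta<\theta_0$, it tends to zero.*

PROOF. Both designs satisfy (A1) and (A3), and $k_n^{1+\varepsilon}h_n^4\to0$ for small $\varepsilon$. Thus (B2) holds.

In (i), the expansion of $t_n$ in Remark 2.1 gives $\sqrt{k(t)}=a^{-1/2}\{(t-\text{const})/a\}^{\theta/2}+o(1)$.

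In (ii), a time interval of length $u$ starting at $t\in[t_n,t_{n+1})$ contains $(1+o(1))un^\theta/a$ indices. Hence
$$\sqrt{k(t+u)}-\sqrt{k(t)}\sim\frac{u(\theta-r)}{2a^{3/2}}\,n^{(3\theta-2-r)/2}.$$

In both cases (A2) holds with $\kappa=0$. The increment in (1.2) tends to $\infty$, $\ell u$ or $0$ according as $\theta>\theta_0$, $\theta=\theta_0$ or $\theta<\theta_0$. Theorems 3.2 and 3.3 now apply. ∎

*Remark 3.2.* For $a_n=a/n$, condition (1.2) says that $([tn]h_{[tn]}^p)^{1/2}-(nh_n^p)^{1/2}\to\infty$ for every $t>1$. Under (M$_4$) and (B2), Theorem 3.2(a) shows that this is exactly the content of Isogai's hypothesis $N/n(d)\to1$.

Design (i) satisfies his conditions (H1)–(H5), with $\beta=1/(2a)$. Take $1<\theta<2$, let $X$ be standard normal, and let $Y$ be exponential and independent of $X$. With a kernel as in (S), every other hypothesis of his theorem holds, yet the coverage probability tends to zero.

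In design (ii), Lemma 3.1 gives $N/n(d)\to1$ in probability for all admissible $\theta$. For these gains, therefore, even that property does not ensure consistency.

## REFERENCES

[1] Ahmad, I. A. and Lin, P. (1976). Nonparametric sequential estimation of a multiple regression function, *Bull. Math. Statist.*, **17**, 63–75.

[2] Anscombe, F. J. (1952). Large-sample theory of sequential estimation, *Proc. Cambridge Philos. Soc.*, **48**, 600–607.

[3] Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential stopping, arXiv:2609.00717.

[4] Carroll, R. J. (1976). On sequential density estimation, *Z. Wahrsch. Verw. Gebiete*, **36**, 137–151.

[5] Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean, *Ann. Math. Statist.*, **36**, 457–462.

[6] Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables, *Duke Math. J.*, **23**, 143–155.

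[7] Dharmasena, L. S., Zeephongsekul, P. and de Silva, B. M. (2008). Two stage sequential procedure for nonparametric regression estimation, *ANZIAM J.*, **49**, C699–C716.

[8] Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables, *Theory Probab. Appl.*, **16**, 643–660.

[9] Glynn, P. W. and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations, *Ann. Appl. Probab.*, **2**, 180–198.

[10] Isogai, E. (1986). Asymptotic consistency of fixed-width sequential confidence intervals for a multiple regression function, *Ann. Inst. Statist. Math.*, **38**, A, 69–83.

[11] Isogai, E. (1992). A note on the asymptotic normality of sequential density estimators, *Yokohama Math. J.*, **39**, 115–124.

[12] Kushner, H. J. and Huang, H. (1979). Rates of convergence for stochastic approximation type algorithms, *SIAM J. Control Optim.*, **17**, 607–617.

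[13] Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density, *J. Statist. Plann. Inference*, **139**, 2459–2478.

[14] Samanta, M. (1984). On sequential estimation of the regression function, *Bull. Inform. Cybernetics*, **21**, 19–27.

[15] Slaoui, Y. (2016). Optimal bandwidth selection for semi-recursive kernel regression estimators, *Stat. Interface*, **9**, 375–388.

[16] Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions, *Probab. Theory Related Fields*, **74**, 535–566.
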